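\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ov}{ov}

\begin{document}

\title{Gaussian Mixture Reduction with Arbitrary Covariances: Polynomial-Factor Guarantees in Multi-Sample Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian mixture reduction (GMR) replaces a mixture of $N$ Gaussians by one with fewer components. The methods in common use are greedy or locally convergent, and come with no comparison to the best reduced mixture. We prove such a comparison for arbitrary weights, means and covariance matrices in any dimension $d$. The error is the total variation distance between the laws of $I\ge2$ observations that share a component, which is the sampling model behind soft clustering-based GMR. For every $M$, a randomized algorithm keeps and reweights at most $4M^6I^2d^2$ of the original components. Its expected error is at most $\{IMd\log(N/\varepsilon)\}^C$ times that of the best mixture of order $M$, plus $\varepsilon$, where $C$ is a large absolute constant. Its arithmetic cost is $N$ times a polynomial in $I$, $M$, $d$, $\log N$ and $1/\varepsilon$. The result rests on a theorem of Eckart--Young type in $L_1$: if the two-sample density is close to any function of low rank, then it is close, up to polynomial factors, to that of a small sub-mixture. For methods that reweight original components, we show that the condition $I\ge2$, an order quadratic in $d$, and an error factor polynomial in $d$ are all necessary. The guarantee extends to $I=1$ when all components of both mixtures share one covariance matrix. The case $I=1$ with free covariances is left open.
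\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{A}{Gaussian} mixture on $\R^d$ is specified by a mixing distribution $G=\sum_{n=1}^Nw_n\delta_{\theta_n}$, where $\theta_n=(\mu_n,\Sigma_n)$ consists of a mean and a positive definite covariance matrix. With $\phi_n$ the density of $\Nor(\mu_n,\Sigma_n)$, the mixture has density
\[
\phi(x;G)=\sum_{n=1}^Nw_n\phi_n(x)
\]
and order $N$. In belief propagation and Bayesian filtering every update multiplies the order. The mixture must therefore be replaced repeatedly by a smaller one, and this step is called Gaussian mixture reduction (GMR).

GMR methods are usually classified as greedy~\cite{salmond,runnalls}, optimization-based~\cite{williams} or clustering-based~\cite{vasconcelos,goldberger,yu}. Zhang, Zhang and Chen~\cite{zzc} showed that many clustering-based methods are majorization-minimization algorithms for a composite transportation divergence (CTD). Their work identifies what these algorithms minimize. It does not say how the output compares with the best reduced mixture. The iteration is local, and the global search in~\cite{zzc} examines $O(M^N)$ partitions for a target order $M$. Moreover, the CTD charges each component separately, so it ignores the cancellations that make overlapping components compressible. Ma, Wu and Yang~\cite{mwy} also note that rates and optimal approximations for GMR are unknown.

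In this paper, we give a polynomial-time reduction whose error is controlled by the global optimum, with no condition on separation, weights or covariances. We use the following criterion. Choose a component at random, draw $I$ independent observations from it, and compare the resulting laws of the two mixtures in total variation. For $I=1$ this is the ordinary total variation distance, and the criterion increases with $I$. Blocks of observations that share a component are the ``virtual samples'' from which soft clustering-based GMR is derived~\cite{vasconcelos,yu}. Our contributions are as follows.

\begin{itemize}
\item \textbf{A global guarantee in polynomial time}. For every $I\ge2$, Theorem~\ref{thm:main} reduces any Gaussian mixture to order $4M^6I^2d^2$. The expected error is at most $\{IMd\log(N/\varepsilon)\}^C$ times the optimal error at order $M$, plus $\varepsilon$. The order depends on neither $N$ nor $\varepsilon$. The cost is nearly linear in $N$ and polynomial in $I$, $M$, $d$ and $1/\varepsilon$.

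\item \textbf{Rank determines reducibility}. The two-sample density of a mixture of order $M$ has rank at most $M$ as a function of its two arguments. We prove a stable converse (Theorems~\ref{thm:structure} and~\ref{thm:main}). Up to the polynomial losses above, reweighting original components is as accurate as the best approximation by an arbitrary function of rank $M$.

\item \textbf{Two observations are the threshold}. For $I=1$, no method that reweights original components has a guarantee of this kind. For $I=2$, such a method needs about $d^2/2$ components and must lose a factor $\sqrt d/2$, already when $M=1$ (Theorem~\ref{thm:limits}).
\end{itemize}

These are results on approximability, and we do not claim that the algorithm is competitive in practice. The output has more than $M$ components. The exponent $C$ is large, so the bound is informative when the optimal error is small. Although the ordinary total variation error of the output obeys the same bound, the benchmark is the optimum for $I\ge2$. We compete with the optimum for $I=1$ only under a common covariance (Corollary~\ref{cor:location}).

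Section~\ref{sec:existing} reviews earlier work. Section~\ref{sec:proposed} presents the criterion, the algorithm, its guarantee and its relation to the CTD. Section~\ref{sec:examples} gives examples that limit possible improvements, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Existing methods for mixture reduction}
\label{sec:existing}

\subsection{Greedy algorithm-based approaches}

The classical greedy methods~\cite{salmond,runnalls} merge one pair of components at a time. Closer to our algorithm are methods that exploit approximate linear dependence among many components. Beylkin, Monz\'on and Yang~\cite{beylkin} select components by a Cholesky factorization of their Gram matrix. Recombination~\cite{litterer} uses Carath\'eodory's theorem to preserve finitely many linear functionals with positive weights. Hayakawa, Oberhauser and Lyons~\cite{hayakawa} bound its squared error in a Hilbert norm by a tail sum of eigenvalues.

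These are upper bounds, and they do not compare the output with the best reduced mixture. Our algorithm is also a recombination scheme. What is new is the structure theorem that permits this comparison.

\subsection{Optimization-based approaches}

Direct minimization of the integrated squared error~\cite{williams} is a nonconvex problem that is solved locally. Global guarantees in ordinary total variation follow from agnostic learning algorithms, applied to samples of the original mixture. For $d=1$, Li and Schmidt~\cite{lischmidt} return $M$ components in time exponential in a power of $M$. Liu, Li and Moitra~\cite{llm} achieve polynomial time for $d=1$, with logarithmic losses in order and error. For general $d$ and arbitrary covariances, Bakshi et al.~\cite{bakshi} obtain polynomial time when $M$ is fixed, with an error that is an $M$-dependent power of the optimum.

Lower bounds based on rank are well established. Ma, Wu and Yang~\cite{mwy} use low-rank approximation of trigonometric moment matrices to find the worst-case order for classes of univariate location mixtures. Hinrichs et al.~\cite{hinrichs} obtain related bounds for quadrature with squared kernels.

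We use a different criterion from~\cite{lischmidt,llm,bakshi}, so our result does not subsume theirs. For this criterion, we obtain polynomial dependence on $M$ and $d$ together, and we show that the rank bound is tight up to polynomial losses for each individual mixture.

\subsection{Clustering-based approaches}

Hard clustering~\cite{goldberger} alternates between assigning components to centers and moment matching. As shown in~\cite{zzc}, it decreases the CTD with Kullback--Leibler (KL) cost,
\[
\mathcal T_{\mathrm{KL}}(G,\widetilde G)=\min_\pi\sum_{n,m}\pi_{nm}\KL(\phi_n\|\widetilde\phi_m),
\]
where $\pi$ ranges over the couplings of the two weight vectors. Soft clustering~\cite{vasconcelos,yu} is derived from virtual samples, whose size is governed by a parameter $I$. It is pointed out in~\cite{zzc} that the derivation in~\cite{yu} treats all $I$ observations as coming from one component, and so does not apply to independent observations from the mixture.

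We take this shared-component model as the definition of the criterion. The same model appears in work on identifiability from grouped observations~\cite{vandermeulen}.

\section{Proposed Gaussian Mixture Reduction Method}
\label{sec:proposed}

Throughout, $C$ denotes an absolute constant whose value may change between occurrences, and $\dist$ denotes distance in $L_1$. We write $\mathbb G_M$ for the set of Gaussian mixing distributions of order at most $M$, with unrestricted means and covariances.

\subsection{GMR with multi-sample total variation}

\begin{definition}[Multi-sample total variation]
For an integer $I\ge1$, the $I$-sample density of $G$ is
\[
\phi^{(I)}(x_1,\ldots,x_I;G)=\sum_{n=1}^Nw_n\phi_n(x_1)\cdots\phi_n(x_I).
\]
We put
\[
D_I(G,\widetilde G)=\tfrac12\big\|\phi^{(I)}(\cdot;G)-\phi^{(I)}(\cdot;\widetilde G)\big\|_1,
\qquad
\OPT_{M,I}(G)=\inf_{G^\dagger\in\mathbb G_M}D_I(G,G^\dagger).
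\]
\end{definition}

Marginalization gives $D_1\le D_2\le\cdots$. We call $\widetilde G$ a \emph{pruning} of $G$ if all its components are components of $G$; its weights are unrestricted. Our main tool is the following relaxation of $\OPT_{M,2}$.

\begin{definition}[Rank-$M$ error]
\[
\rho_M(G)=\inf\Big\{\iint\Big|\phi^{(2)}(x,y;G)-\sum_{m=1}^Mg_m(x)g_m'(y)\Big|\,dx\,dy:\ g_m,g_m'\in L_1(\R^d)\Big\}.
\]
\end{definition}

The factors $g_m$ and $g_m'$ need not be Gaussian, smooth or nonnegative. Hence $\rho_M(G)\le2\,\OPT_{M,2}(G)$.

\subsection{Low rank and linear dependence}

\begin{theorem}[Structure of mixtures of nearly low rank]
\label{thm:structure}
Let $G$ be any finite Gaussian mixing distribution on $\R^d$. Let $M\ge1$, $J\in\{1,2,3\}$ and $0<\varepsilon<1/3$. There is a linear subspace $E\subset L_1(\R^{Jd})$ of dimension at most $13M^{J+3}d^2$ such that
\[
\sum_{n=1}^Nw_n\dist(\phi_n^{\otimes J},E)\le\{2Md\log(1/\varepsilon)\}^C\rho_M(G)+\varepsilon .
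\]
\end{theorem}

The proof occupies Appendices~\ref{app:prelim}--\ref{app:structure}. It has to overcome three difficulties.

First, a small $\rho_M$ provides an $M$-dimensional space $W$ that reproduces most components on each fixed test function. Closeness in norm requires tests that depend on the component. We use Stein's equation to show that, on a fixed scale, polynomially many fixed tests control all smooth ones (Lemma~\ref{lem:tests}).

Second, if the components lie within $r$ of $W$, the two-sample density lies within $r^2$ of a function of rank $2M$. Approximating each component inside $W$ leaves an error of order $r$, and therefore loses a square root. We recover it by one Newton-type correction, again based on Stein's equation. The corrected approximations have error of order $r^2$ and lie in a common space of dimension $O(M^3d^2)$ (Lemma~\ref{lem:square}).

Third, arbitrary covariances have no common scale. We prove that low rank forces almost all of the weight onto at most $M$ scales (Lemma~\ref{lem:cover}).

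\subsection{The randomized pruning algorithm}

Algorithm~\ref{alg} needs only the existence of $E$, and never computes it. Each iteration selects $L+1$ components at random and finds a transfer of weight among them that changes the density little. It then moves along this transfer, in a random direction, until some weight vanishes. The unbiased move is that of the cube method in survey sampling~\cite{deville}. Random subsets are used in a similar way for $\ell_1$ low-rank approximation~\cite{chierichetti}.

\begin{algorithm}[ht]
\caption{Randomized pruning}
\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $G$, sample size $I$, output order $L$, accuracy $\varepsilon$.
\STATE Set $T=\lceil400(L+1)^3(\log N)^2/\varepsilon^2\rceil$.
\WHILE{more than $L$ weights are positive}
\STATE \underline{\emph{Selection:}} choose a uniformly random set $S$ of $L+1$ indices with positive weight.
\STATE Draw $X_1,\ldots,X_T\in\R^{Id}$ independently from the density proportional to $q=\sum_{n\in S}w_n\phi_n^{\otimes I}$. Put $z_n=w_n\phi_n^{\otimes I}/q$.
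\STATE \underline{\emph{Direction:}} minimize $T^{-1}\sum_{i=1}^T\big|\sum_{n\in S}c_nz_n(X_i)\big|$, to within $\beta=\sqrt{(L+1)/T}$, over
\[
\textstyle\big\{c\in[-1,1]^S:\ \sum_{n\in S}w_nc_n=0,\ \max_nc_n=1\big\}.
\]
\STATE \underline{\emph{Update:}} let $b=-\min_nc_n$. With probability $1/(1+b)$, replace $w_n$ by $w_n(1-c_n)$ for all $n\in S$. Otherwise replace $w_n$ by $w_n(1+c_n/b)$ for all $n\in S$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Every update preserves the total weight, keeps the weights nonnegative and removes at least one component. There are thus fewer than $N$ iterations. The direction step splits into at most $L+1$ convex problems, one for each choice of the coordinate that equals $1$. Each has a $1$-Lipschitz objective on the intersection of a box and a hyperplane, so the projected subgradient method solves it in $O(L/\beta^2)$ steps. We count real arithmetic operations, with unit cost for elementary functions and for standard random variates.

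\subsection{Global guarantee of the algorithm}

\begin{theorem}[Comparison with the global optimum]
\label{thm:main}
Let $G$ be any Gaussian mixing distribution of order $N$ on $\R^d$. Let $I\ge2$, $M\ge1$ and $0<\varepsilon<1$. Put
\[
L=4M^5I^2d^2\quad\text{for even }I,\qquad L=4M^6I^2d^2\quad\text{for odd }I.
\]
Algorithm~\ref{alg} uses $N\cdot\mathrm{poly}(I,M,d,\log N,1/\varepsilon)$ operations. It returns a pruning $\widetilde G$ of order at most $L$ such that $\E\widetilde G=G$ and
\begin{equation}
\label{eq:main}
\E D_I(G,\widetilde G)\le\{IMd\log(N/\varepsilon)\}^C\,\OPT_{M,I}(G)+\varepsilon .
\end{equation}
For $I=2$, the bound also holds with $\rho_M(G)$ in place of $\OPT_{M,2}(G)$.
\end{theorem}

The proof is in Appendix~\ref{app:alg}. With $L=16M^5d^2$, the last assertion gives
\[
\tfrac12\rho_L(G)\le\OPT_{L,2}(G)\le\{2Md\log(N/\varepsilon)\}^C\rho_M(G)+\varepsilon .
\]
Thus, up to polynomial losses, rank is the only obstruction to reducing a Gaussian mixture in $D_2$.

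\subsection{Connection with existing methods}

\subsubsection{Connection with clustering-based approaches}

For fixed $G$ and $\widetilde G$, the law of large numbers gives
\[
\lim_{I\to\infty}\frac1I\KL\big(\phi^{(I)}(\cdot;G)\,\|\,\phi^{(I)}(\cdot;\widetilde G)\big)=\sum_nw_n\min_m\KL(\phi_n\|\widetilde\phi_m).
\]
The right side is the objective of hard clustering. Hard clustering therefore corresponds to infinitely many shared observations, whereas Theorem~\ref{thm:main} needs only two. The next result compares our method directly with the global minimum of the CTD.

\begin{theorem}
\label{thm:ctd}
Let $\mathcal T_M^*=\inf_{G^\dagger\in\mathbb G_M}\mathcal T_{\mathrm{KL}}(G,G^\dagger)$. Then $\rho_M(G)\le2\mathcal T_M^*$. For $0<\varepsilon<1$, Algorithm~\ref{alg} with $I=1$ and $L=14M^4d^2$ satisfies
\[
\E D_1(G,\widetilde G)\le\{2Md\log(N/\varepsilon)\}^C\rho_M(G)+\varepsilon .
\]
\end{theorem}

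The proof is in Appendix~\ref{app:alg}. Theorem~5 of~\cite{zzc} and Pinsker's inequality certify $D_1\le(\mathcal T_M^*/2)^{1/2}$ for a global minimizer of the CTD. At the price of a larger order and a polynomial factor, our bound is at most linear in $\mathcal T_M^*$ and requires no global search.

The quantity $\rho_M$ can also be far smaller than $\mathcal T_M^*$. Take $N\ge2M$ equally weighted components with unit variance and means equally spaced in $[0,1]$. A cluster whose means have variance $s^2$ costs $\frac12\log(1+s^2)$ per unit weight, so $\mathcal T_M^*\ge1/(CM^2)$. Truncating the Hermite expansion of each component after $M$ terms gives $\rho_M\le(2/M!)^{1/2}$.

\subsubsection{Connection with optimization-based approaches}

Under a common covariance, one observation is equivalent to two noisier ones. The guarantee then applies to the mixture densities themselves.

\begin{corollary}
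\label{cor:location}
Suppose that all components of $G$ have covariance $\Sigma$. Let $\eta$ be the infimum of $D_1(G,G^\dagger)$ over those $G^\dagger\in\mathbb G_M$ whose components all have covariance $\Sigma$. For $0<\varepsilon<1$, one can compute, at the cost stated in Theorem~\ref{thm:main}, a pruning of order at most $16M^5d^2$ with
\[
\E D_1(G,\widetilde G)\le\{2Md\log(N/\varepsilon)\}^C\eta+\varepsilon .
\]
\end{corollary}

\section{Examples}
\label{sec:examples}

The following examples apply to every pruning method, whatever its running time. In all of them the competitor is a single Gaussian.

\begin{theorem}[Limits of pruning]
\label{thm:limits}
Let $L\ge1$.
\begin{enumerate}
\item For $0<\eta\le1/2$, there is a univariate $G$ of order at most $\lceil256L^2/\eta^2\rceil$ with $\OPT_{1,1}(G)\le\eta$, such that every pruning of order at most $L$ has $D_1(G,\widetilde G)\ge1/2$.
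\item For $d\ge16$, there is a $G$ of order at most $256dL^2$ with $\OPT_{1,2}(G)\le d^{-1/2}$, such that every pruning of order at most $L$ has $D_1(G,\widetilde G)\ge1/2$.
\item For each $d$, there are mixing distributions $G_\delta$ of order $d(d+3)/2+1$ with the following property as $\delta\to0$. We have $\OPT_{1,2}(G_\delta)=O(\delta^2)$, while every pruning of smaller order has $D_1(G_\delta,\widetilde G)\ge c_d\delta$, where $c_d>0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:limits}. The first example shows that~\eqref{eq:main} fails for $I=1$. The second shows that the factor in~\eqref{eq:main} must grow polynomially in $d$ when the order is polynomial in $d$. The third, with $\varepsilon=\delta^2$, shows that the order must grow at least quadratically in $d$.

\section{Conclusion}
\label{sec:conclusion}

When mixtures are compared through two or more observations that share a component, GMR can be solved in polynomial time up to polynomial losses in order and error, for arbitrary covariances in any dimension. The reason is that a Gaussian mixture whose two-sample density has nearly low rank has many approximate linear relations among its components. Their accuracy matches the rank error up to a polynomial factor.

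We do not know the best exponents of $M$, or whether the running time can be made polynomial in $\log(1/\varepsilon)$. The main remaining problem is the case $I=1$ with free covariances. By Theorem~\ref{thm:limits}, a solution must create new components.

\appendices

\section{Notation and Preliminary Facts}
\label{app:prelim}

Put $Q=2Md$ and $\ip hv=\int hv$. Let
\[
\|u\|_{C^k}=\max_{|\alpha|\le k}\|\partial^\alpha u\|_\infty,\qquad\|h\|_{-k}=\sup\{|\ip hu|:\|u\|_{C^k}\le1\}.
\]
We regard a mixing distribution $H$ as a finitely supported probability measure on Gaussian densities $\phi$. We write $H_U$ for $H$ conditioned on a set $U$.

\subsection{Flat mixing distributions}

In Appendices~\ref{app:prelim}--\ref{app:scales}, $W$ is a fixed subspace of $L_1(\R^d)$ of dimension $M$. We call $H$ \emph{$\delta$-flat} if
\[
\int\ip\phi v^2\,dH(\phi)\le\delta^2\|v\|_\infty^2\quad\text{for every bounded $v$ that annihilates $W$.}
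\]
In that case $H_U$ is $\delta H(U)^{-1/2}$-flat.

By Auerbach's lemma and the Hahn--Banach theorem, $W$ has a basis $h_1,\ldots,h_M$ with $\|h_m\|_1=1$ and with biorthogonal functions $h_m^*$ satisfying $\|h_m^*\|_\infty=1$. Define $Ph=\sum_m\ip h{h_m^*}h_m$, so that $\|Ph\|_1\le M\|h\|_1$. For bounded $v$, the function $v^\circ=v-\sum_m\ip{h_m}vh_m^*$ annihilates $W$. It satisfies $\|v^\circ\|_\infty\le2M\|v\|_\infty$ and $\ip{\phi-P\phi}v=\ip\phi{v^\circ}$. Hence every $\delta$-flat $H$ satisfies
\begin{equation}
\label{eq:flat}
\int\ip{\phi-P\phi}v^2\,dH(\phi)\le4M^2\delta^2\|v\|_\infty^2\quad\text{for every bounded }v.
\end{equation}

An affine change of coordinates acts isometrically on $L_1$, preserves flatness and maps Gaussians to Gaussians. We change coordinates freely and transport $W$ and $P$ along. The norms $\|\cdot\|_{-k}$ always refer to the current coordinates.

\subsection{Comparability and overlap}

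For an affine function $a$ on $\R^d$, let $\|a\|_\phi=\ip\phi{a^2}^{1/2}$. Two Gaussians $\phi$ and $\phi'$ are \emph{$\kappa$-comparable} if $\kappa^{-1}\le\|a\|_\phi/\|a\|_{\phi'}\le\kappa$ for all affine $a\ne0$. Taking $a(x)=c^\top x$ and $a(x)=c^\top(x-\mu)$ shows that if $\Nor(\mu,\Sigma)$ is $\kappa$-comparable to $\Nor(0,\Id)$, then
\begin{equation}
\label{eq:regular}
\|\mu\|\le\kappa,\qquad\kappa^{-2}\Id\preceq\Sigma\preceq\kappa^2\Id .
\end{equation}
The \emph{overlap} of two probability densities is $\ov(q,q')=\int\min(q,q')$. Put $\kappa_0=64M$.

\begin{lemma}
\label{lem:basic}
\begin{enumerate}
\item Let $q$ and $q'$ be finite Gaussian mixtures. Let $a\ne0$ be affine, $y>0$ and $S=\{|a|>y\}$. Suppose that $\|a\|_\phi\le y/\kappa_0$ for all components $\phi$ of $q$, and $\|a\|_\phi\ge\kappa_0y$ for all components $\phi$ of $q'$. Then
\[
\ov(q,q')\le\ip q{\one_S}+\ip{q'}{\one_{S^c}}<1/(16M).
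\]
In particular, two Gaussians with overlap at least $1/(2M)$ are $\kappa_0^2$-comparable.
\item Among any $M+1$ probability densities within distance $1/(4M)$ of a space of dimension at most $M$, two have overlap at least $1/(2M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Chebyshev's inequality gives $\ip q{\one_S}\le\kappa_0^{-2}$. Let $Y\sim\Nor(m,s^2)$ with $m^2+s^2=1$. If $s\ge1/2$, the density of $Y$ is at most $1$. If $0<s<1/2$, then $m$ is at distance at least $0.6$ from $[-1/4,1/4]$, and the density on this interval is at most $1/(0.6\sqrt{2\pi e})<1$. Thus $\Pr(|Y|\le1/\kappa_0)\le2/\kappa_0$, which also holds for $s=0$. The two terms therefore sum to at most $3/\kappa_0$.

2) Call the densities $q_0,\ldots,q_M$. Their approximants are linearly dependent. After relabeling, there are coefficients with $c_0=1$ and $|c_i|\le1$ such that $\|\sum_ic_iq_i\|_1\le(M+1)/(4M)\le1/2$. Pointwise, $|\sum_ic_iq_i|\ge q_0-\sum_{i\ge1}\min(q_0,q_i)$. Integration gives $\sum_{i\ge1}\ov(q_0,q_i)\ge1/2$.
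\end{proof}

\section{Stein's Equation on a Fixed Scale}
\label{app:stein}

For $\phi=\Nor(\mu,\Sigma)$ and a $C^1$ vector field $t$ with bounded values and derivatives, let
\[
\St_\phi t(x)=(x-\mu)^\top t(x)-\sum_{i,j}\Sigma_{ij}\partial_it_j(x).
\]
Integration by parts gives $\ip\phi{\St_\phi t}=0$. Let $A_1,\ldots,A_D$, with $D=d^2+d+1$, be the linear maps that send $t$ to $x^\top t$, to $t_j$ and to $\partial_it_j$. The operator $\St_\phi$ is a linear combination of these fixed maps.

For $s\in[0,1]$, define
\[
b_\pm(s)=\tfrac12\big\{1-s\pm\sqrt{(1-s)(1+3s)}\big\}.
\]
Then $b_++b_-=1-s$ and $b_+^2+b_-^2=1-s^2$, and in particular $|b_\pm|\le1$. For $h,h'\in L_1$ and $\|u\|_{C^2}<\infty$, define the vector field
\[
T_u[h,h'](x)=\int_0^1\!\!\iint(\nabla u)\big(sx+b_+(s)y+b_-(s)z\big)\,h(y)h'(z)\,dy\,dz\,ds .
\]
It is bilinear in $(h,h')$, and its definition involves no Gaussian parameters. We claim that
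\begin{equation}
\label{eq:stein}
\St_\phi T_u[\phi,\phi]=u-\ip\phi u .
\end{equation}
Indeed, for independent $Y,Z\sim\phi$, the vector $X_s=sx+b_+Y+b_-Z$ has law $\Nor(\mu+s(x-\mu),(1-s^2)\Sigma)$. Therefore
\[
\frac d{ds}\E u(X_s)=(x-\mu)^\top\E\nabla u(X_s)-s\sum_{i,j}\Sigma_{ij}\E\,\partial_i\partial_ju(X_s),
\]
and integration over $s$ gives~\eqref{eq:stein}. This is the solution of Barbour~\cite{barbour} and G\"otze~\cite{gotze}, with the Gaussian noise expressed through two draws from $\phi$.

\subsection{Finitely many tests suffice}

The following argument is a quantitative analogue of the flat extension principle for moment matrices~\cite{curto}, with Stein operators in place of multiplication operators.

\begin{lemma}
\label{lem:tests}
Let $\kappa\ge1$, and let $\mathcal K$ be the set of Gaussians with $\|\mu\|\le\kappa$ and $\Sigma\preceq\kappa^2\Id$. If $H$ is $\delta$-flat, then
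\[
\int_{\mathcal K}\|\phi-P\phi\|_{-2}^2\,dH(\phi)\le(Q\kappa)^C\delta^2 .
\]
\end{lemma}

\begin{proof}
Let $\mathcal V$ be the space of $C^1$ vector fields for which $\|t\|_{\mathcal V}=\max_k\|A_kt\|_\infty$ is finite. Let $\mathcal Y$ be the span of the bounded functionals $t\mapsto\ip{h_m}{A_kt}$. It has a basis $y_1,\ldots,y_K$ with $K\le MD$. Choose $t^{(1)},\ldots,t^{(K)}$ in the unit ball of $\mathcal V$ so that $|\det(y_j(t^{(i)}))|$ is at least half its supremum. By Cramer's rule, each $t$ in the unit ball agrees on $\mathcal Y$ with a combination of the $t^{(i)}$ whose coefficients are at most $2$ in absolute value. Hence
\begin{equation}
\label{eq:norming}
|y(t)|\le2K\|t\|_{\mathcal V}\max_i|y(t^{(i)})|\qquad(y\in\mathcal Y,\ t\in\mathcal V).
\end{equation}

For a Gaussian $\phi$, put $\xi=P\phi-\phi$. Let $\tau(\phi)$ be the largest of the numbers $|\ip\xi1|$ and $|\ip\xi{A_kt^{(i)}}|$. These $1+KD$ test functions are bounded by $1$ and do not depend on $\phi$. Thus~\eqref{eq:flat} gives $\int\tau^2\,dH\le Q^C\delta^2$.

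Now fix $\phi\in\mathcal K$. The functional $y(t)=\ip{P\phi}{\St_\phi t}$ belongs to $\mathcal Y$. Since $\ip\phi{\St_\phi t}=0$, it also equals $\ip\xi{\St_\phi t}$. The coefficients of $\St_\phi$ are at most $\kappa^2$ in absolute value, so $|y(t^{(i)})|\le D\kappa^2\tau(\phi)$.

Let $\|u\|_{C^2}\le1$ and $t=T_u[\phi,\phi]$. Then $|t_j|\le1$ and $|\partial_it_j|\le1$. Solving~\eqref{eq:stein} for $x^\top t$ gives $|x^\top t|\le2+d\kappa+d^2\kappa^2$. Hence $\|t\|_{\mathcal V}\le4d^2\kappa^2$. By~\eqref{eq:stein} and~\eqref{eq:norming},
\[
|\ip\xi u|=|y(t)+\ip\phi u\ip\xi1|\le(Q\kappa)^C\tau(\phi).
\]
Take the supremum over $u$, square and integrate.
\end{proof}

\subsection{Squaring the approximation error}

\begin{lemma}
\label{lem:square}
Let $\kappa\ge1$, $0<\varepsilon<1/3$ and $\Gamma=Q\kappa\log(1/\varepsilon)$. There are subspaces $W_1$ and $W_2$ of $L_1(\R^d)$, of dimensions at most $M$ and $4M^3d^2$, with the following property. Every Gaussian $\phi$ that obeys~\eqref{eq:regular} satisfies
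\[
\dist(\phi,W_1)\le\Gamma^Cr+\varepsilon,\qquad\dist(\phi,W_2)\le\Gamma^Cr^2+\varepsilon,
\]
where $r=\|\phi-P\phi\|_{-2}$.
\end{lemma}

\begin{proof}
\emph{Step 1: a smoothing kernel.} For $B\ge1$, let $F_B$ be the Fej\'er probability density on $\R$, whose Fourier transform is $(1-|\omega|/B)_+$. The de la Vall\'ee Poussin kernel
\[
V_0=\{(2d+1)F_{(2d+1)B}-F_B\}/(2d)
\]
satisfies $\|V_0\|_1\le1+1/d$. Its Fourier transform takes values in $[0,1]$, is $1$-Lipschitz, equals $1$ on $[-B,B]$ and vanishes outside $[-3dB,3dB]$. Let $V=V_0^{\otimes d}$. Bernstein's inequality in $L_1$ gives $\|\partial^\alpha V\|_1\le3(3dB)^{|\alpha|}$. By duality,
\begin{equation}
\label{eq:smooth}
\|V*h\|_1\le3(3dB)^k\|h\|_{-k}
\end{equation}
whenever $h$ is a finite sum of derivatives, of order at most $k$, of finite measures.

Let $\gamma$ be the density of $\Nor(0,\kappa^{-2})$. By~\eqref{eq:regular}, $\phi$ is the convolution of $\gamma^{\otimes d}$ with a probability measure. Changing one coordinate at a time gives $\|V*\phi-\phi\|_1\le3d\|V_0*\gamma-\gamma\|_1$. On $\R$ we have $\|h\|_1\le C(\|\hat h\|_2+\|\hat h'\|_2)$. Apply this to $h=V_0*\gamma-\gamma$, whose transform $(\hat V_0-1)e^{-\omega^2/(2\kappa^2)}$ vanishes on $[-B,B]$. We obtain
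\begin{equation}
\label{eq:reproduce}
\|V*\phi-\phi\|_1\le Cd\kappa\,e^{-B^2/(4\kappa^2)}\le\varepsilon/2
\end{equation}
for a suitable $B\le\Gamma^C$, which we now fix. By~\eqref{eq:smooth} and~\eqref{eq:reproduce}, the space $W_1=V*W$ has the stated property.

\emph{Step 2: the correction.} For $R\ge1$, choose a smooth $\chi:\R^d\to[0,1]$ with $\|\chi\|_{C^2}\le C$, equal to $1$ for $\|x\|\le R$ and to $0$ for $\|x\|\ge2R$. Write $p=P\phi$ and $\xi=p-\phi$. Define a distribution $\zeta$ by
\[
\ip\zeta u=\big\langle p,\ \chi\cdot\big(u-\St_\phi T_u[p,p]\big)\big\rangle .
\]
Expand $p$ in the basis $h_m$, and $\St_\phi$ in the maps $A_k$. This shows that $\zeta$ lies in the span of the distributions
\[
u\mapsto\ip{h_m}{\chi u},\qquad u\mapsto\ip{h_m}{\chi\,A_kT_u[h_{m'},h_{m''}]} .
\]
There are $M+M^3D\le4M^3d^2$ of them, and they do not depend on $\phi$. Each is a finite sum of derivatives, of order at most two, of finite measures. Let $W_2\subset L_1$ be the span of their convolutions with $V$.

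\emph{Step 3: the error.} Let $\|u\|_{C^6}\le1$, and put
\[
t=T_u[p,p]-T_u[\phi,\phi]=T_u[\xi,p]+T_u[\phi,\xi].
\]
By~\eqref{eq:stein}, $u-\St_\phi T_u[p,p]=\ip\phi u-\St_\phi t$. Using $\ip\phi{\St_\phi t}=0$, we get
\begin{equation}
\label{eq:error}
\ip\zeta u-\ip p\chi\ip\phi u=-\ip\xi{\chi\St_\phi t}+\ip\phi{(1-\chi)\St_\phi t}.
\end{equation}
After at most three differentiations in $x$, each coordinate of $(\nabla u)(sx+b_+y+b_-z)$ still has $C^2$ norm at most $1$ as a function of $y$, and likewise as a function of $z$. Since $\|p\|_1\le M$, it follows that $\|t_j\|_{C^3}\le(M+1)r$. Therefore $\|\chi\St_\phi t\|_{C^2}\le(Q\kappa)^CRr$, and the first term on the right of~\eqref{eq:error} is at most $(Q\kappa)^CRr^2$ in absolute value.

Since $r\le M+1$, the second term is at most $(Q\kappa)^C\beta_R$ in absolute value, where
\[
\beta_R=\int_{\|x\|>R}(1+\|x\|)\phi(x)\,dx\le(Q\kappa)^Ce^{-R^2/(Cd\kappa^2)} .
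\]
Also $|\ip p\chi-1|\le C_0r+\beta_R$ for an absolute constant $C_0$. If $C_0r>1/4$, the claim follows from $\dist(\phi,W_2)\le1$. Otherwise $\ip p\chi\ge1/2$, provided that $\beta_R\le1/4$. Then~\eqref{eq:smooth} with $k=6$ and~\eqref{eq:reproduce} give
\[
\Big\|\phi-\frac{V*\zeta}{\ip p\chi}\Big\|_1\le6(3dB)^6(Q\kappa)^C(Rr^2+\beta_R)+\varepsilon/2 .
\]
The factor in front of $\beta_R$ does not depend on $R$. A single $R\le\Gamma^C$ therefore makes its contribution at most $\varepsilon/2$ for all $\phi$ under consideration.
\end{proof}

\section{Low Rank Forces Few Scales}
\label{app:scales}

\subsection{Finding one heavy scale}

\begin{lemma}
\label{lem:heavy}
Let $\kappa_1=2\kappa_0^4$. There is an absolute constant $C_1$ such that, for $\delta=Q^{-C_1}$, every $\delta$-flat $H$ gives mass at least $1/(16M^3)$ to a set of pairwise $\kappa_1$-comparable Gaussians.
\end{lemma}

\begin{proof}
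Put $\alpha=1/(4M^2)$ and $\omega=1/(8Md)$. Each requirement on $\delta$ below has the form $\delta\le Q^{-C}$.

\emph{Step 1: a well-connected set.} Let $\nu=\sum_m|h_m|$, so that $\int\nu=M$ and $|P\phi|\le\nu$ for every $\phi$. Quotients by $\nu$ are taken to be zero where $\nu=0$. Define
\[
k(\phi,\phi')=\int\frac{P\phi\cdot P\phi'}\nu\le M .
\]
The Cauchy--Schwarz inequality and~\eqref{eq:flat} with $v=1$ give
\[
\iint k\,dH\,dH=\int\frac{(\int P\phi\,dH)^2}\nu\ge\frac{(1-2M\delta)^2}M\ge\frac1{2M}.
\]
Call $\phi$ and $\phi'$ \emph{adjacent} if $k(\phi,\phi')\ge1/(4M)$. The adjacent pairs then have mass at least $\alpha$. Call a pair \emph{poor} if its common neighbors have $H$-mass at most $\omega^2\alpha^2/8$.

We use dependent random choice~\cite{fox}. Let $U$ be the neighborhood of a point drawn from $H$, and let $Z$ be the mass of the poor pairs in $U\times U$. Then $\E H(U)^2\ge\alpha^2$ and $\E Z\le\omega^2\alpha^2/8$. Hence some $U$ satisfies $H(U)^2-4Z/\omega^2\ge\alpha^2/2$. For this $U$,
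\begin{equation}
\label{eq:drc}
H(U)\ge1/(8M^2),\qquad(H_U\otimes H_U)\{\text{poor pairs}\}\le\omega^2/4 .
\end{equation}

\emph{Step 2: most of $U$ has the same width in any given direction.} Fix an affine $a\ne0$ and a threshold $y>0$, and let $S=\{|a|>y\}$. Call $\phi$ \emph{exceptional} for $y$ if, for some $m$, one of
\[
|\ip{\phi-P\phi}{\one_Sh_m/\nu}|,\qquad|\ip{\phi-P\phi}{\one_{S^c}h_m/\nu}|
\]
exceeds $1/(16M^2)$. By~\eqref{eq:flat} and Markov's inequality, the exceptional mass is at most $Q^C\delta^2\le\omega^2\alpha^2/16$. The coordinates of each $P\phi$ in the basis $h_m$ lie in $[-1,1]$. So if neither $\phi$ nor $\phi'$ is exceptional,
\[
k(\phi,\phi')=\ip{P\phi}{\one_SP\phi'/\nu}+\ip{P\phi'}{\one_{S^c}P\phi/\nu}\le\ip\phi{\one_S}+\ip{\phi'}{\one_{S^c}}+\frac1{8M}.
\]
By Lemma~\ref{lem:basic}, such a pair is not adjacent if $\|a\|_\phi\le y/\kappa_0$ and $\|a\|_{\phi'}\ge\kappa_0y$.

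We deduce that, for every $y>0$, one of the sets
\[
\{\phi:\|a\|_\phi\le y\},\qquad\{\phi:\|a\|_\phi\ge\kappa_0^4y\}
\]
has $H_U$-mass at most $\omega$. To see this, let $\mathcal X$ be the set of points exceptional for $\kappa_0y$ or for $\kappa_0^3y$. Then $H(\mathcal X)\le\omega^2\alpha^2/8$ and $H_U(\mathcal X)\le\omega/2$. Take $\phi\notin\mathcal X$ in the first set and $\phi'\notin\mathcal X$ in the second. A point $\psi\notin\mathcal X$ is not adjacent to $\phi$ if $\|a\|_\psi\ge\kappa_0^2y$, and is not adjacent to $\phi'$ otherwise. Thus $(\phi,\phi')$ is poor. If both sets had $H_U$-mass above $\omega$, this would contradict~\eqref{eq:drc}.

Let $n(a)$ be the lower median of $\|a\|_\phi$ under $H_U$. We conclude that, for every affine $a\ne0$,
\begin{equation}
\label{eq:median}
H_U\{\|a\|_\phi\ge\kappa_0^4n(a)\}\le\omega,\qquad H_U\{\|a\|_\phi\le\kappa_0^{-4}n(a)\}\le\omega .
\end{equation}

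\emph{Step 3: choice of coordinates.} Since $H$ has finite support, $n$ is continuous, absolutely homogeneous and positive away from zero. Choose affine $a_1,\ldots,a_d$ in the compact set $\{n\le1\}$ so that their linear parts have the largest absolute determinant. Use them as new coordinates $x_1,\ldots,x_d$. Then $n(x_i)\le1$. Replacing one $a_i$ by $a/n(a)$ cannot increase the determinant, so
\begin{equation}
\label{eq:frame}
n(c^\top x+c_0)\ge\|c\|_\infty\ge\|c\|/\sqrt d .
\end{equation}

By~\eqref{eq:median}, outside a set of $H_U$-mass $d\omega\le1/8$ we have $\ip\phi{\|x\|^2}\le d\kappa_0^8$. Apply Lemma~\ref{lem:tests} with $\kappa=\sqrt d\kappa_0^4$, and put $\sigma=1/(2\sqrt d\kappa_0^8)$. Markov's inequality yields a set $U'\subset U$ with $H_U(U')\ge1/2$ on which $\|\phi-P\phi\|_{-2}\le\sigma^2/(4M)$.

\emph{Step 4: packing.} Write $h^\sigma=h*\Nor(0,\sigma^2\Id)$. The derivatives of this Gaussian kernel up to order two have $L_1$ norm at most $\sigma^{-2}$, so $\|h^\sigma\|_1\le\sigma^{-2}\|h\|_{-2}$. Hence $\dist(\phi^\sigma,W^\sigma)\le1/(4M)$ for $\phi\in U'$.

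Take a maximal subset of $U'$ whose smoothed densities have pairwise overlaps below $1/(2M)$. By Lemma~\ref{lem:basic} it has at most $M$ members. So for one member $\phi_*$, the set
\[
U''=\{\phi\in U':\ov(\phi^\sigma,\phi_*^\sigma)\ge1/(2M)\}
\]
has $H_U(U'')\ge1/(2M)$. By the same lemma, the densities $\phi^\sigma$ with $\phi\in U''$ are pairwise $\kappa_0^4$-comparable.

It remains to remove the smoothing. Let $a=c^\top x+c_0\ne0$. Since $H_U(U'')>\omega$, \eqref{eq:median} and~\eqref{eq:frame} provide a member of $U''$ with $\|a\|_\phi\ge\|c\|/(\sqrt d\kappa_0^4)$. By comparability, every $\phi\in U''$ has $\|a\|_{\phi^\sigma}\ge2\sigma\|c\|$. As $\|a\|_{\phi^\sigma}^2=\|a\|_\phi^2+\sigma^2\|c\|^2$, we get $\|a\|_\phi\le\|a\|_{\phi^\sigma}\le2\|a\|_\phi$. The members of $U''$ are thus pairwise $\kappa_1$-comparable, and $H(U'')\ge1/(16M^3)$ by~\eqref{eq:drc}.
\end{proof}

\subsection{Covering almost all of the weight}

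\begin{lemma}
\label{lem:cover}
Let $\kappa_2=\kappa_0^2\kappa_1^2$, and let $G$ be $\sqrt\rho$-flat with $\rho>0$. There are at most $M$ reference Gaussians such that the components of $G$ that are $\kappa_2$-comparable to none of them have total weight at most $Q^C\rho$.
\end{lemma}

\begin{proof}
Call a set $U$ of components a \emph{block} if its members are pairwise $\kappa_1$-comparable and $G(U)\ge64M^4\rho$. Its mean density is $q_U=\int\phi\,dG_U$. Apply~\eqref{eq:flat} to $G_U$ and take the supremum over $|v|\le1$. This gives
\[
\|q_U-Pq_U\|_1\le2M\{\rho/G(U)\}^{1/2}\le1/(4M).
\]
Take a maximal family of blocks whose mean densities have pairwise overlaps below $1/(2M)$. By Lemma~\ref{lem:basic} it has at most $M$ members. Choose one reference Gaussian from each.

For every block $U'$, some block $U$ of the family has $\ov(q_U,q_{U'})\ge1/(2M)$. Lemma~\ref{lem:basic} then gives $\min_{U'}\|a\|_\phi<\kappa_0^2\max_U\|a\|_\phi$ for all affine $a\ne0$, and the same holds with $U$ and $U'$ exchanged. Hence every member of every block is $\kappa_2$-comparable to a reference.

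Let $\mathcal R$ be the set of components that are $\kappa_2$-comparable to no reference. Suppose that $G(\mathcal R)\ge\max(Q^{2C_1},1024M^7)\rho$. Then $G_{\mathcal R}$ is $Q^{-C_1}$-flat, and Lemma~\ref{lem:heavy} produces a block inside $\mathcal R$. This is a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:structure}}
\label{app:structure}

Let $\rho>\rho_M(G)$, and choose $g_m$ and $g_m'$ whose approximation error is at most $\rho$. Let $W$ be an $M$-dimensional space that contains $g_1,\ldots,g_M$. If $v$ is bounded and annihilates $W$, then
\[
\sum_nw_n\ip{\phi_n}v^2=\Big\langle\phi^{(2)}(\cdot;G)-\sum_mg_m\otimes g_m',\ v\otimes v\Big\rangle\le\rho\|v\|_\infty^2 .
\]
Thus $G$ is $\sqrt\rho$-flat, and Lemma~\ref{lem:cover} supplies at most $M$ references.

Fix a reference and choose coordinates in which it is standard Gaussian. Apply Lemmas~\ref{lem:tests} and~\ref{lem:square} with $\kappa=\kappa_2\le Q^C$ and accuracy $\varepsilon'=\varepsilon/C_2$, where $C_2$ is a large absolute constant. With $\Gamma=Q\log(1/\varepsilon)$, they give
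\begin{equation}
\label{eq:oneframe}
\sum_nw_n\big\{\dist(\phi_n,W_1)^2+\dist(\phi_n,W_2)\big\}\le\Gamma^C\rho+2\varepsilon'\sum_nw_n ,
\end{equation}
where both sums run over any set of components that are $\kappa_2$-comparable to the reference.

For such a component $\phi$, let $p\in W_1$ and $p'\in W_2$ be best approximations. Then $\|\phi-p\|_1\le1$ and $\|p\|_1\le2$. Expand $\phi^{\otimes J}$ in powers of $\phi-p$, and replace $\phi$ by $p'$ in the linear terms. For $J\le3$ this gives
\[
\Big\|\phi^{\otimes J}-p^{\otimes J}-\sum_{j=1}^Jp^{\otimes(j-1)}\otimes(p'-p)\otimes p^{\otimes(J-j)}\Big\|_1\le C\big(\|\phi-p\|_1^2+\|\phi-p'\|_1\big).
\]
All these approximants lie in one space, of dimension at most
\[
M^J+JM^{J-1}\cdot4M^3d^2\le13M^{J+2}d^2 .
\]

Let $E$ be the sum of these spaces over the references, expressed in the original coordinates. Assign each covered component to one reference and add the inequalities~\eqref{eq:oneframe}. The uncovered components have total weight at most $Q^C\rho$, and each has $\dist(\phi_n^{\otimes J},E)\le1$. Therefore
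\[
\sum_nw_n\dist(\phi_n^{\otimes J},E)\le\Gamma^C\rho+\varepsilon/2 .
\]
Choosing $\rho$ close enough to $\rho_M(G)$ completes the proof. \qed

\section{Details Related to the Pruning Algorithm}
\label{app:alg}

\subsection{Error of the random updates}

\begin{lemma}
\label{lem:alg}
Let $I\ge1$ and $N>L$. Let $E\subset L_1(\R^{Id})$ be a subspace of dimension at most $L-1$, and put $\Delta_0=\sum_nw_n\dist(\phi_n^{\otimes I},E)$. The output of Algorithm~\ref{alg} satisfies $\E\widetilde G=G$ and
\[
\E D_I(G,\widetilde G)\le(L+1)(\log N)\Delta_0+\varepsilon/2 .
\]
\end{lemma}

\begin{proof}
Write $\Phi_n=\phi_n^{\otimes I}$ and $r_n=\dist(\Phi_n,E)$. Choose $\psi_n\in E$ with $\|\Phi_n-\psi_n\|_1=r_n$. Consider one iteration with current weights $w_n$, and let $w(S)=\sum_{n\in S}w_n$.

The equations $\sum_Sc_nw_n\psi_n=0$ and $\sum_Sc_nw_n=0$ impose at most $L$ linear conditions on $L+1$ unknowns. After scaling, a nonzero solution is feasible in the direction step. It satisfies $\|\sum_Sc_nw_n\Phi_n\|_1\le\sum_Sw_nr_n$.

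For each fixed $c$, the empirical objective has mean $\|\sum_Sc_nw_n\Phi_n\|_1/w(S)$. We use symmetrization and the contraction inequality for Rademacher averages~\cite[Theorem~4.12]{ledoux}, each of which costs a factor $2$. With independent random signs $s_i$, the expected largest deviation of the objective from its mean over $c\in[-1,1]^S$ is at most
\[
4\sum_{n\in S}\E\Big|\frac1T\sum_is_iz_n(X_i)\Big|\le4\sum_{n\in S}\Big(\frac{\E z_n^2}T\Big)^{1/2}\le4\beta ,
\]
since $\sum_nz_n^2\le1$. Including the optimization error, the computed $c$ therefore satisfies
\[
\E\Big[\Big\|\sum_{n\in S}c_nw_n\Phi_n\Big\|_1\ \Big|\ w,S\Big]\le\sum_{n\in S}w_n(r_n+9\beta).
\]

Feasibility implies $0<b\le1$. The update adds $\lambda c_nw_n$ to $w_n$, where $\lambda=-1$ with probability $1/(1+b)$ and $\lambda=1/b$ otherwise. Given $c$, we have $\E\lambda=0$ and $\E|\lambda|\le2$. So the weights form a martingale, which proves $\E\widetilde G=G$. In particular, $\Delta=\sum_nw_nr_n$ is a nonnegative martingale.

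An iteration that starts with $j$ positive weights includes each of them in $S$ with probability $(L+1)/j$. In conditional expectation, it changes the $I$-sample density by at most $2(L+1)(\Delta+9\beta)/j$ in $L_1$. For each $j$ there is at most one such iteration, and it starts at a bounded stopping time. Optional stopping and the triangle inequality give
\[
\E D_I(G,\widetilde G)\le(L+1)(\Delta_0+9\beta)\sum_{j=L+1}^N\frac1j\le(L+1)(\log N)(\Delta_0+9\beta).
\]
The choice of $T$ ensures that $9(L+1)\beta\log N\le\varepsilon/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

If $N\le L$, the algorithm returns $G$ and has no error. Assume that $N>L$. Put $k=\lfloor I/2\rfloor$, and let $J=2$ for even $I$ and $J=3$ for odd $I$. Then $2k\le I\le Jk$.

The densities $\phi_n^{\otimes k}$ are Gaussians on $\R^{kd}$. Let $G_k$ be their mixture with weights $w_n$. Its two-sample density is the $2k$-sample density of $G$, so
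\[
\rho_M(G_k)\le2\,\OPT_{M,2k}(G)\le2\,\OPT_{M,I}(G).
\]
Apply Theorem~\ref{thm:structure} to $G_k$ with accuracy $\varepsilon'=\varepsilon/\{2(L+1)\log N\}$. Integrate out the last $Jk-I$ observations, which does not increase $L_1$ distances. We obtain a subspace of $L_1(\R^{Id})$ of dimension at most $13M^{J+3}k^2d^2\le L-1$ with
\[
\Delta_0\le\{2Mkd\log(1/\varepsilon')\}^C\rho_M(G_k)+\varepsilon' .
\]
Since $L<N$, we have $\log(1/\varepsilon')\le C\log(N/\varepsilon)$. Lemma~\ref{lem:alg} now gives~\eqref{eq:main}. For $I=2$ we have $G_k=G$, which gives the last assertion. The operation count follows from the discussion after Algorithm~\ref{alg}. \qed

\subsection{Proof of Theorem~\ref{thm:ctd}}

Let $G^\dagger\in\mathbb G_M$ have weights $w_m^\dagger>0$ and components $\phi_m^\dagger$, and let $\pi$ be a coupling. Put $g_m=\sum_n\pi_{nm}\phi_n/w_m^\dagger$. Then
\[
\phi^{(2)}(\cdot;G)-\sum_mw_m^\dagger g_m\otimes g_m=\sum_{n,m}\pi_{nm}(\phi_n-g_m)\otimes(\phi_n-g_m).
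\]
By Pinsker's inequality, $\rho_M(G)\le2\sum_{n,m}\pi_{nm}\KL(\phi_n\|g_m)$. The first claim follows from the identity
\[
\sum_n\pi_{nm}\KL(\phi_n\|\phi_m^\dagger)=\sum_n\pi_{nm}\KL(\phi_n\|g_m)+w_m^\dagger\KL(g_m\|\phi_m^\dagger).
\]
For the second claim, combine Theorem~\ref{thm:structure} for $J=1$ with Lemma~\ref{lem:alg}, using $\varepsilon'$ as above. \qed

\subsection{Proof of Corollary~\ref{cor:location}}

If $X$ and $Y$ are independent draws from $\Nor(\mu,2\Sigma)$, then $(X+Y)/2\sim\Nor(\mu,\Sigma)$ and $X-Y\sim\Nor(0,4\Sigma)$ are independent. Hence $D_1$ between two mixtures with common covariance $\Sigma$ equals $D_2$ between the same mixtures with the covariance doubled. Apply Theorem~\ref{thm:main} with $I=2$ to the doubled mixture, and restore the covariance. \qed

\section{Proof of Theorem~\ref{thm:limits}}
\label{app:limits}

Let $\gamma$ be the standard Gaussian density, and put $\sigma=1/(16L)$. In parts 1) and 2), every component has standard deviation $\sigma$ in some direction. It therefore puts mass at least $0.95$ on a slab of width $4\sigma$. A union of $L$ such slabs has $\gamma$-mass at most $4L\sigma/\sqrt{2\pi}<0.1$. If $\phi(\cdot;G)$ is within $1/4$ of $\gamma$ in total variation, every pruning of order at most $L$ thus has $D_1(G,\widetilde G)\ge1/2$. It remains to approximate $\gamma$. We use the fact that total variation is at most $\frac12\sqrt{\chi^2}$.

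1) Give equal weights to $N=\lceil(\sigma\eta)^{-2}\rceil$ components $\Nor(\mu_n,\sigma^2)$, with independent $\mu_n\sim\Nor(0,1-\sigma^2)$. Then $\E\phi_n=\gamma$ and $\E\int\phi_n^2/\gamma=\sigma^{-2}$. The expected $\chi^2$ divergence of the mixture from $\gamma$ is at most $1/(N\sigma^2)\le\eta^2$. Some realization is therefore within $\eta/2\le1/4$ of $\gamma$.

2) Give equal weights to $N=d/\sigma^2$ centered components with covariances $\Id-(1-\sigma^2)v_nv_n^\top$, where the $v_n$ are independent uniform unit vectors. Gaussian integration gives
\[
\Big(\int\frac{\phi_n\phi_{n'}}\gamma\Big)^2=\frac1{1-(1-\sigma^2)^2(v_n^\top v_{n'})^2}.
\]
For $n=n'$ this is at most $\sigma^{-2}$. For $n\ne n'$, the variable $(v_n^\top v_{n'})^2$ has the $\mathrm{Beta}(1/2,(d-1)/2)$ law, so the expectation is at most $(d-2)/(d-3)$. The expected $\chi^2$ divergence of the two-sample density from $\gamma\otimes\gamma$ is thus at most $1/(d-3)+1/d\le4/d$. Some realization has $D_1\le D_2\le d^{-1/2}\le1/4$ relative to the standard Gaussian.

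3) The parameters $(\mu,\Sigma)$ form an open subset of a space of dimension $d(d+3)/2$. Take a nondegenerate simplex in this space with centroid $(0,\Id)$, and scale it about the centroid by $\delta$. Let $G_\delta$ be uniform on its vertices. For $I=1,2$, the map $\theta\mapsto\phi(\cdot;\theta)^{\otimes I}\in L_1$ is smooth and has injective derivative. The linear terms of its expansion cancel under $G_\delta$, so $\OPT_{1,2}(G_\delta)=O(\delta^2)$. If a pruning omits a vertex, its mean parameter lies on a facet, at distance at least a constant multiple of $\delta$ from the centroid. The same expansion gives $D_1(G_\delta,\widetilde G)\ge c_d\delta$ for small $\delta$. \qed

\end{document}
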